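# Interference Focusing with Limited Channel Knowledge: Half a Bit per Bit at High Power in a Simplified Two-User Fiber Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the memoryless cross-phase modulation model of Ghozlan and Kramer, two carriers reach the sum pre-log 2 by interference focusing, which uses the exact coupling coefficients. We ask how many bits about these coefficients the transmitters need. The coefficients are constant, lie in a fixed interval of positive numbers, and are known at the receivers. If both users have signal-to-noise ratio $P$ and transmitter $k$ is given $B_k$ bits before transmission, then the sum capacity in bits is
$$\log_2P+\tfrac12\min(B_1,\log_2P)+\tfrac12\min(B_2,\log_2P)+O\big((\log P)^{5/6}\big).$$
To first order, the full pre-log therefore takes $\log_2P$ bits per transmitter, whereas uniform quantization takes $\frac32\log_2P$. The converse covers all block codes and rests on an entropy form of the larger sieve that is uniform in the block length. For $K$ carriers we give an upper bound, which shows that $o(\log P)$ bits leave the sum pre-log at $K/2$.

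## I. Introduction

Many methods of managing interference tune a constellation to the channel. Their gains come at a price, since the transmitter must be told something about that channel. This price has been studied extensively for wireless links. Much less is known for optical fiber, where the interference is non-linear and the coefficients that govern it hardly change over time.

Ghozlan and Kramer [1] showed that two carriers in a dispersionless fiber can double their pre-logs by *interference focusing*. Each transmitter uses only those powers that rotate the other carrier by whole turns, so its codebook depends on a real number. How many codebooks must a transmitter store to be ready for any fiber? We answer this question for two users at high power. Up to lower-order terms, each doubling of one transmitter's stock of codebooks adds half a bit to the sum capacity, until the interference-free rate is reached.

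## II. Fiber Channel Models and Channel Knowledge

If dispersion and four-wave mixing are neglected, the Kerr effect rotates each carrier by a weighted sum of the instantaneous powers. The carrier's own term is self-phase modulation (SPM), and the other terms are cross-phase modulation (XPM). The analysis in [1], and its extension to group velocity mismatch in [2], take the weights as known. Partial knowledge and focusing on several points are both named in [1] as topics for further study. The later outer bounds in [3], [4] concern perturbative models. We know of no earlier converse for the model of [1] under channel uncertainty.

The closest wireless result is that of Davoodi and Jafar [5]. They show that, to first order, one bit of feedback per channel use is worth one bit of rate in a two-antenna broadcast channel. Their proof requires the coefficients at different times to have a bounded joint density, which excludes a constant coefficient. The form of the uncertainty matters: with finitely many generic channel states, alignment retains a gain however many states there are [6].

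Our converse uses number theory instead. Gallagher's larger sieve [7] limits sets of integers that occupy few residue classes, and Walsh [8] showed that such sets in a fixed dimension essentially lie on hypersurfaces of low degree. Entropy is combined with sieving for other purposes in [9]. Here the dimension is the block length, so all constants must be independent of it. We obtain this by combining Walsh's auxiliary polynomial with the method of multiplicities [10] and the random translations used for Kakeya problems [11].

The sieve alone gives at most one bit of rate per bit of knowledge. A second argument, using conditionally independent copies as in entropic sumset theory [12], lowers this to one half. The two stages parallel Kaufman's bound and the sharp bound of Ren and Wang [13] for exceptional projections in the plane, although neither result is used.

## III. Interference Network Model

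We use the network of [1] with equal powers and unit noise variance. At time $j=1,\dots,n$, receiver $k$ observes
$$Y_{k,j}=X_{k,j}\exp\Big(i\sum_{\ell=1}^K h_{k\ell}|X_{\ell,j}|^2\Big)+Z_{k,j},\tag{1}$$
where the $Z_{k,j}$ are independent circularly-symmetric complex Gaussian variables. The matrix $\mathbf H=(h_{k\ell})$ is constant. Its entries lie in $[h_-,h_+]$, where $0<h_-<h_+$ are fixed. We write $\gamma_{k\ell}=h_{k\ell}/2\pi$, and $\Gamma=[\gamma_-,\gamma_+]$ for the range of these numbers.

**Definition 1.** In a *scheme*, transmitter $k$ stores $J_k$ codebooks of length $n$ and rate $R_k$. The messages are independent and uniform, and each codebook satisfies $\frac1n\sum_j\mathbb E|X_{k,j}|^2\le P$. An arbitrary *selector* $b_k(\mathbf H)\in\{1,\dots,J_k\}$ names the codebook to be used. The receivers know $\mathbf H$. The *sum capacity* $C(P;J_1,\dots,J_K)$ is the supremum of $\sum_kR_k$ over sequences of schemes whose error probability tends to zero uniformly in $\mathbf H$ as $n\to\infty$.

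Transmitter $k$ thus receives $B_k=\log_2J_k$ bits. From now on, logarithms are natural and $P$ is large. We set
$$Q=\lceil\sqrt P\,\rceil,\qquad \varepsilon=(\log P)^{5/6}.$$
Implied constants depend only on $K,h_-,h_+$. In particular, they do not depend on $n$ or the $J_k$.

**Theorem 2.** *For $K=2$ and all $J_1,J_2\ge1$,*
$$C(P;J_1,J_2)=\log P+\tfrac12\log\min(J_1,P)+\tfrac12\log\min(J_2,P)+O(\varepsilon).\tag{2}$$
*The lower bound holds with error $O(\log\log P)$, and with $b_1$ depending only on $h_{21}$ and $b_2$ only on $h_{12}$.*

The converse compares the information in a user's amplitudes with the phase disturbance they cause. Cut the circle $\mathbb R/\mathbb Z$ into $Q$ equal arcs, and let $\langle x\rangle=\lfloor Qx\rfloor\bmod Q$ be the index of the arc containing $x$. Scalar functions act on vectors coordinatewise. For a random vector $S$ of $n$ powers, define the *focusing gain*
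$$g(\gamma)=\frac1n\Big[H\big(\lfloor\sqrt S\rfloor\big)-H\big(\langle\gamma S\rangle\big)\Big].\tag{3}$$

**Theorem 3.** *For every $n$ and every finitely supported $S\in[0,\infty)^n$ with $\frac1n\sum_j\mathbb ES_j\le Q^2$,*
$$\int_\Gamma e^{2g(\gamma)}\,d\gamma\le e^{O(\varepsilon)}.\tag{4}$$

The proof is in the Appendix. The exponent 2 cannot be increased. Indeed, let $n=1$ and let $S$ be uniform on $\{Q,2Q,\dots,Q^2\}$. Then $g(\gamma)=\log Q-O(1)$ whenever $\gamma$ is within $Q^{-3}$ of a multiple of $1/Q$, and these $\gamma$ have measure of order $Q^{-2}$.

We repeatedly use two elementary facts. First, if $V$ confines each coordinate $U_j$ to at most $c_j(V)$ values, then $H(U)\le H(V)+\sum_j\mathbb E\log c_j(V)$. Second, a vector of $n$ non-negative integers with average mean at most $\mu$ has entropy at most $n\log(e(1+\mu))$. In particular,
$$g(\gamma)\le \tfrac1nH\big(\lfloor\sqrt S\rfloor\big)\le\log Q+O(1).\tag{5}$$

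## IV. Two-User Interference Channel

We first give a scheme that achieves (2), and then derive the matching upper bound from Theorem 3.

### A. Focusing on Several Points

For a spacing $\sigma\in[Q/8,Q/4]$, consider the multi-ring constellation
$$\mathcal X_\sigma=\big\{\sqrt{\sigma s}\,e^{2\pi it/Q}:\ s=Q+1,\dots,2Q,\ \ t=1,\dots,Q\big\}.$$
It has $Q^2$ points, each of power at most $Q^2/2\le P$. Its radii lie in $[Q/3,Q]$ and differ by at least $1/16$. Its minimum distance is therefore at least $1/16$, even after the rings are rotated by arbitrary angles.

Each codebook uses one spacing. The selector picks a spacing that places the interference near the $v$th roots of unity for some small $v$. The transmitter need not know $v$.

**Lemma 4.** *For every $J\ge1$ there are spacings $\sigma_1,\dots,\sigma_J$ and an integer $D$ with*
$$\log D\le\log Q-\tfrac12\log\min(J,P)+O(\log\log P)\tag{6}$$
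*and the following property. For each $\gamma\in\Gamma$ there are $b\le J$ and $v\le D$ such that $\gamma\sigma_bs$ is within $2/Q$ of $v^{-1}\mathbb Z$ for all $s=1,\dots,2Q$.*

**Proof.** Let $1\le D\le Q$. Modulo 1, there are at least $cD^2$ fractions with denominator at most $D$, where $c>0$ is absolute. They are at least $Q^{-2}$ apart. If $\sigma$ is uniform on $[Q/8,Q/4]$, then $\gamma\sigma$ is uniform on an interval of length at least 1. It therefore lies within $Q^{-2}/2$ of such a fraction with probability at least $cD^2/(2Q^2)$.

Draw $J$ spacings independently, and take a $Q^{-3}$-net of $\Gamma$ with $O(Q^3)$ points. The probability that all spacings fail at some net point is at most $O(Q^3)\exp(-cJD^2/(2Q^2))$. This is less than 1 for $D=\lceil c'Q\sqrt{(\log Q)/J}\,\rceil$ with a suitable constant $c'$.

Passing to the nearest net point changes $\gamma\sigma_b$ by at most $Q^{-2}/4$. Hence each $\gamma\in\Gamma$ has $|\gamma\sigma_b-u/v|\le Q^{-2}$ for some $b$, some integer $u$ and some $v\le D$. Multiplying by $s$ gives the claim. If the displayed choice of $D$ exceeds $Q$, take $D=v=Q$ and arbitrary spacings instead. ∎

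Let transmitter 1 use Lemma 4 with $J=J_1$ and $\gamma=\gamma_{21}$. We construct a code for user 2 on any given $\mathcal X_\sigma$. Round $h_{22}$ to a point $\hat h$ of a fixed finite $Q^{-3}$-net, and put $\tilde x=xe^{i\hat h|x|^2}$. When $x$ is sent, some $v$th root of unity $\omega$ satisfies
$$|Y_2-\omega\tilde x|\le|Z_2|+1+4\pi.$$

Let $\rho=\sqrt{\log P}+1+4\pi$. Say that $x$ *fits* $y$ if $|y-\omega\tilde x|\le\rho$ for some $v$th root of unity $\omega$. The decoder looks for a codeword that fits in at least $(1-2/P)n$ positions. Since $\Pr(|Z_2|^2>\log P)=1/P$, the transmitted word qualifies with probability tending to 1, uniformly in $\mathbf H$.

Two symbols that fit the same output satisfy $|\tilde x-\omega\tilde x'|\le2\rho$ for some $\omega$. Call such symbols *confusable*. By the minimum distance, each symbol is confusable with at most $\Lambda=O(D\log P)$ symbols. At most $(2\Lambda)^nQ^{8n/P}$ words are confusable with a given word in $(1-4/P)n$ or more positions.

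The number of pairs $(v,\hat h)$ does not depend on $n$. Greedy selection therefore gives a code in which no two words can both qualify, for any $(v,\hat h)$. Its asymptotic rate is at least
$$2\log Q-\log(2\Lambda)-\frac8P\log Q\ \ge\ \tfrac12\log P+\tfrac12\log\min(J_1,P)-O(\log\log P).\tag{7}$$
Doing this for every stored spacing, and for both users, proves the lower bound in Theorem 2.

### B. Upper Bound

**Lemma 5.** *For any $K\ge2$, let the inputs be independent, finitely supported and of average power at most $P$. Put $S_\ell=|X_\ell^n|^2$. For $\ell\ne k$,*
$$I(X_k^n;Y_k^n)\le n\log Q+H\big(\lfloor\sqrt{S_k}\rfloor\big)-H\big(\langle\gamma_{k\ell}S_\ell\rangle\big)+O(n).\tag{8}$$

**Proof.** With $\arg0=0$, define
$$A=\lfloor\sqrt{S_k}\rfloor,\qquad T=\Big\langle\frac{\arg X_k^n}{2\pi}+\sum_m\gamma_{km}S_m\Big\rangle.$$
Since $A$ is a function of $X_k^n$, we have
$$I(X_k^n;Y_k^n)\le H(A)+n\log Q-H(T|X_k^n)+I(X_k^n;Y_k^n|A,T).$$

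The point $\hat X_j=A_je^{2\pi iT_j/Q}$ is within $1+2\pi|X_{k,j}|/Q$ of the noiseless output. By the Gaussian maximum entropy bound, the last term is at most
$$h(Y_k^n-\hat X^n)-h(Z_k^n)\le n\log\big(1+(1+2\pi)^2\big).$$

Given all inputs except that of user $\ell$, the index $T_j$ leaves at most two values for $\langle\gamma_{k\ell}S_{\ell,j}\rangle$. Independence then gives $H(T|X_k^n)\ge H(\langle\gamma_{k\ell}S_\ell\rangle)-n\log2$. ∎

Let $g_{\ell,b}$ be the gain (3) of codebook $b$ of user $\ell$. At any $\mathbf H$ where the error probability is at most $1/P$, Fano's inequality and (8) give
$$R_1+R_2\le\log P+g_{1,b_1(\mathbf H)}(\gamma_{21})+g_{2,b_2(\mathbf H)}(\gamma_{12})+O(1).\tag{9}$$
Theorem 3 implies
$$\int_\Gamma\max_be^{2g_{\ell,b}(\gamma)}\,d\gamma\le J_\ell\,e^{O(\varepsilon)}.$$
By Markov's inequality and (5), we have
$$\max_bg_{\ell,b}(\gamma)\le\tfrac12\log\min(J_\ell,P)+O(\varepsilon)$$
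outside a fraction $e^{-\varepsilon}$ of $\Gamma$. Choosing $\gamma_{21}$ and $\gamma_{12}$ outside the two exceptional sets in (9) completes the proof of Theorem 2. ∎

The bound holds for all but a fraction $2e^{-\varepsilon}$ of the matrices. Thus (2) is unchanged if a scheme may fail on any fixed fraction of the matrices smaller than 1.

**Example 6 (Uniform quantization).** Suppose each selector reports which of $J$ equal subintervals contains that transmitter's outgoing XPM coefficient. Then the sum pre-log 2 requires $J\ge P^{3/2-o(1)}$.

To see this, let $\Delta=\min(|\Gamma|/(2J),Q^{-2})$ and choose $\gamma$ and $\gamma+\Delta$ in one subinterval, so that they share a codebook. The vector $\lfloor\Delta S\rfloor$ has entropy $O(n)$. Together with $\langle\gamma S\rangle$ and $\langle(\gamma+\Delta)S\rangle$, it confines each $S_j$ to two intervals of length at most $2/(Q\Delta)$. This leaves $O((Q\Delta)^{-1/2})$ values for $\lfloor\sqrt{S_j}\rfloor$. Using (5), we obtain
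$$g(\gamma)+g(\gamma+\Delta)\le\tfrac12\log(Q/\Delta)+O(1).$$
By (5) and (9), the sum pre-log 2 requires both gains to be $(1-o(1))\log Q$. Hence $\Delta\le Q^{-3+o(1)}$.

Conversely, subintervals of length $Q^{-3}$ suffice: choose $\sigma$ so that its product with the midpoint is an integer, and use Section IV-A with $D=v=1$. To first order, uniform quantization therefore spends 50 percent more bits than the selector of Lemma 4.

## V. $K$-User Interference Network

With more users, a transmitter's bits must serve $K-1$ coefficients at once.

**Theorem 7.** *For fixed $K\ge2$ and all $J_1,\dots,J_K\ge1$,*
$$\frac K2\log P-O(\log\log P)\le C\le\frac K2\log P+\frac{\sum_\ell\log\min(J_\ell,P^{K-1})}{2(K-1)}+O(\varepsilon).$$

**Proof.** For the lower bound, use the codes of Section IV-A with $D=v=Q$. They tolerate any XPM phase, because every phase is within $\pi/Q$ of a multiple of $2\pi/Q$.

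For the upper bound, average (8) over $\ell\ne k$ and sum over $k$. Fano's inequality gives
$$\sum_kR_k\le K\log Q+\frac1{K-1}\sum_\ell\Xi_\ell+O(1),\qquad\Xi_\ell=\max_b\sum_{k\ne\ell}g_{\ell,b}(\gamma_{k\ell}).$$
For independent uniform coefficients, Theorem 3 yields $\mathbb Ee^{2\Xi_\ell}\le J_\ell e^{O(\varepsilon)}$. By Markov's inequality, some matrix has $2\Xi_\ell\le\log J_\ell+O(\varepsilon)$ for all $\ell$. Finally, (5) gives $2\Xi_\ell\le(K-1)\log P+O(1)$. ∎

Thus, if every transmitter has $o(\log P)$ bits, no scheme exceeds the sum pre-log $K/2$ of amplitude modulation. The pre-log tuple $(1,\dots,1)$ on the whole coefficient range would require at least $(K-1-o(1))\log_2P$ bits at each transmitter.

## VI. Conclusion

We determined the high-power sum capacity of the memoryless two-user XPM channel with constant coefficients and limited transmitter knowledge, to within $O((\log P)^{5/6})$. Multi-ring modulation that focuses interference on roots of unity is optimal to this accuracy. We have not determined the full rate region or the true order of the error term. For $K\ge3$, we have shown the upper bound to be tight in pre-log only when the transmitters have $o(\log P)$ bits.

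## Appendix

We prove Theorem 3 in three steps. A sieve compares the entropies of an integer vector modulo different primes. We use it to bound averages of $e^g$, and then raise the exponent from 1 to 2.

Let $\mathcal P_M$ be the set of primes in $(M,2M]$. By the prime number theorem, $|\mathcal P_M|\ge M/(2\log M)$ for all $M$ at least some absolute constant $M_0$.

### A. A Sieve for Entropy

**Lemma 8.** *Let $2\le q\le L$ be integers, and let $U$ be a random vector in $\{0,\dots,L\}^n$. Let $\phi$ be one of the following maps:*

*(a) $\phi(u)=u\bmod q$, where $q$ is prime;*

*(b) $\phi(u)=(\lfloor u_j/w_j\rfloor)_j$, where the $w_j$ are positive integers with $U_j<qw_j\le L$.*

*For a prime $p$, put $\Delta_p=[H(\phi(U))-H(U\bmod p)]/n$. Then, for $t\ge10$,*
$$\sum_{p:\,\Delta_p\ge t}\log p\le402\,qe^{-t}\log(8L).\tag{10}$$

**Proof.** We may assume $t\le\log q$, since otherwise the sum is empty. Put $\nu=2e^3qe^{-t}\ge1$ and $d=\lceil9\nu\rceil$. Then
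$$d\le402\,qe^{-t}<q/44.\tag{11}$$
If (10) fails, there is a finite set $\mathcal Q$ of primes with $\Delta_p\ge t$ and
$$\sum_{p\in\mathcal Q}\log p>d\log(8L).\tag{12}$$
We derive a contradiction to (11).

*1) From entropies to a set.* Concatenate $r$ independent copies of $U$, put $m=nr$, and apply $\phi$ blockwise. We take $r$ large with everything else fixed. The outcomes $u$ for which $\phi(u)$ and all the $u\bmod p$, $p\in\mathcal Q$, are typical form a set $\mathcal A_0$ of probability at least $1/2$. It satisfies
$$|\phi(\mathcal A_0)|\ge e^{rH(\phi(U))-m},\qquad|\mathcal A_0\bmod p|\le e^{rH(U\bmod p)+m}.$$

Set $w_j=1$ in case (a). Translate $\mathcal A_0$ by $(w_jv_j)_j$, where $v$ is uniform on $\{-q,\dots,q-1\}^m$. A given point of $\{0,\dots,q-1\}^m$ lies in the $\phi$-image of the translate with probability at least $\pi_0=|\phi(\mathcal A_0)|/(2q)^m$.

With $\lfloor e^m/\pi_0\rfloor$ independent translates, some point is missed with probability at most $q^m\exp(1-e^m)<1$. Hence some union of translates $\mathcal A\subset[-2L,2L]^m$ satisfies
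$$\phi(\mathcal A)\supseteq\{0,\dots,q-1\}^m,\qquad|\mathcal A\bmod p|\le\nu^m\quad(p\in\mathcal Q).\tag{13}$$

*2) An auxiliary polynomial.* Write $f^{(\alpha)}=\partial^\alpha f/\alpha!$ for the Hasse derivatives. For each $p\in\mathcal Q$, choose one representative $a_0$ of each class in $\mathcal A\bmod p$. To an integer polynomial $f$, attach the list of all residues $f^{(\alpha)}(a_0)\bmod p^m$ with $|\alpha|<2m$.

There are $\binom{3m-1}m\le8^m$ such multi-indices, so the number of possible lists is at most
$$\exp\Big(m(8\nu)^m\sum_{p\in\mathcal Q}\log p\Big).$$
There are $2^{d^m}$ polynomials with coefficients in $\{0,1\}$ and degree less than $d$ in each variable. Since $d\ge9\nu$, two of them share a list when $r$ is large. Their difference $f$ is non-zero, has coefficients in $\{0,\pm1\}$, and has the zero list.

Let $a\in\mathcal A$, $|\beta|<m$ and $p\in\mathcal Q$. Write $a=a_0+pz$ with $z\in\mathbb Z^m$. Then
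$$f^{(\beta)}(a)=\sum_\alpha\binom{\alpha+\beta}{\beta}f^{(\alpha+\beta)}(a_0)\,p^{|\alpha|}z^\alpha.$$
Terms with $|\alpha|<m$ are divisible by $p^m$ by the choice of $f$, and the others contain $p^m$ explicitly. Thus $\prod_{p\in\mathcal Q}p^m$ divides $f^{(\beta)}(a)$. On the other hand, (12) gives
$$|f^{(\beta)}(a)|\le d^m(1+2L)^{dm}\le(8L)^{dm}<\prod_{p\in\mathcal Q}p^m.$$
Therefore $f$ vanishes to order at least $m$ at every point of $\mathcal A$.

*3) Case (a).* The reduction of $f$ modulo $q$ is non-zero, and by (13) it vanishes to order at least $m$ throughout $\mathbb F_q^m$. The multiplicity Schwartz–Zippel lemma [10] states that the orders of vanishing of a non-zero polynomial, summed over $\mathbb F_q^m$, are at most $q^{m-1}$ times its total degree. Hence $mq^m\le dm\,q^{m-1}$, which contradicts (11).

*4) Case (b).* We use an argument of Schwarz-lemma type. Rescale each coordinate affinely so that $\prod_j[0,qw_j]$ becomes $[-4,4]^m$. By (13), every point of this cube is within $8/q$, in the maximum norm, of a zero of $f$ of order at least $m$. The function
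$$F(x)=f(x)\prod_j(1+x_j^2)^{-d}$$
tends to zero at infinity. Its modulus therefore has a maximum $\mu>0$ at some $x^*\in\mathbb R^m$.

We claim that $x^*$ lies in the cube. Fix all coordinates but the $j$th at their values in $x^*$, and write $F=\psi(x)/(1+x^2)^d$. The polynomial $\psi$ has degree less than $d$ and is bounded by $2^d\mu$ on $[-1,1]$. Chebyshev's growth bound gives $|\psi(x)|\le(2|x|)^d2^d\mu$ for $|x|\ge1$. Thus $|F|<\mu$ for $|x|\ge4$, which proves the claim.

Substitute $x_j=\tan(\theta_j/2)$. Then $F$ becomes a trigonometric polynomial of degree at most $d$ in each $\theta_j$, bounded by $\mu$. It has a zero $\theta^0$ of order at least $m$ within $16/q$ of the maximizer $\theta^*$ in each coordinate. The function
$$\Phi(s)=F\big(\theta^0+s(\theta^*-\theta^0)\big)$$
has exponential type at most $16dm/q$, is bounded by $\mu$ on $\mathbb R$, and vanishes to order at least $m$ at 0.

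By Bernstein's inequality [14], each differentiation multiplies the supremum on $\mathbb R$ by at most the type. Taylor's theorem now gives
$$\mu=|\Phi(1)|\le\frac{(16dm/q)^m}{m!}\,\mu\le(16ed/q)^m\mu.$$
Hence $d\ge q/(16e)>q/44$, which again contradicts (11). ∎

Suppose $M\ge M_0$ and $q\le2M$. By (10), the fraction of $p\in\mathcal P_M$ with $\Delta_p\ge t$ is $O(e^{-t}\log L)$ for $t\ge10$. Since $\Delta_p\le\log L$, integration gives
$$\mathbb E_{p\in\mathcal P_M}\,e^{\Delta_p}=O(\log^2L),\tag{14}$$
where the average is uniform. By Jensen's inequality, (14) also holds when both entropies in $\Delta_p$ are conditioned on a further random variable. The $w_j$ may depend on that variable.

### B. Averages over Primes

Let $S$ be as in Theorem 3. Form $\tilde S$ by setting to zero every coordinate that exceeds $Q^4$. Since $\sqrt{S_j-\tilde S_j}\le S_j/Q^2$, the vector $\lfloor\sqrt S\rfloor-\lfloor\sqrt{\tilde S}\rfloor$ has entropy $O(n)$. Also, $\langle\gamma\tilde S_j\rangle$ is either $\langle\gamma S_j\rangle$ or 0. The replacement thus lowers $g$ by at most $O(1)$, and we may assume $S_j\le Q^4$. It follows that
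$$|g(\gamma)-g(\gamma')|\le\log3\quad\text{if }|\gamma-\gamma'|\le Q^{-5}.\tag{15}$$

**Lemma 9.** *If $0<y\le Q^2$, $M_0\le M\le Q$ and $q\in\mathcal P_M$, then*
$$\mathbb E_{p\in\mathcal P_M}\,e^{g(y/p)}\le O(\log^2Q)\,e^{g(y/q)}.\tag{16}$$
*If $1\le y\le Q^2$, then*
$$\mathbb E_{p\in\mathcal P_Q}\,e^{g(y/p)}=O(\log^3Q).\tag{17}$$

**Proof.** Put $L=Q^7$, $U=\lfloor yS\rfloor$ and $V=\lfloor(Q/M)(yS-U)\rfloor$. For $p\in\mathcal P_M$, the pair $(U_j\bmod p,V_j)$ locates $yS_j/p$ in the following partition of the circle. Cut the circle into $p$ equal arcs, and cut each of these into pieces of length $M/(pQ)$, with the last piece possibly shorter.

Each piece meets at most two of the $Q$ arcs that define $\langle\cdot\rangle$, and each of those arcs meets at most nine pieces. Hence
$$H(\langle yS/p\rangle)=H(V)+H(U\bmod p\,|\,V)+O(n).\tag{18}$$
Subtracting (18) for $p$ from (18) for $q$ gives
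$$g(y/p)-g(y/q)=\tfrac1n\big[H(U\bmod q\,|\,V)-H(U\bmod p\,|\,V)\big]+O(1).$$
Case (a) of (14) proves (16).

For (17), take $M=Q$, so that $V=0$. Let $E_j$ be the largest power of two not exceeding $1+\sqrt{S_j}$. It has $O(\log Q)$ possible values. Given $E$, use case (b) with $q=Q$ and $w_j=\lceil4yE_j^2/Q\rceil$. Since $S_j<4E_j^2$ and $E_j\le1+Q^2$, we have $U_j<Qw_j\le L$.

The pair $(E,\phi(U))$ confines $S_j$ to an interval of length at most $4E_j^2/Q+1$. If $E_j=1$, then $\lfloor\sqrt{S_j}\rfloor=0$. Otherwise $\sqrt{S_j}\ge E_j/2$, which leaves at most $4E_j/Q+3$ values for $\lfloor\sqrt{S_j}\rfloor$. The power constraint gives $\sum_j\mathbb E\log(4E_j/Q+3)=O(n)$. Together with (18), this yields
$$g(y/p)\le\tfrac1n\big[H(\phi(U)|E)-H(U\bmod p\,|\,E)\big]+\log\log Q+O(1).$$
Now apply (14). ∎

### C. Doubling the Exponent

Inequality (16) lets us multiply a random coefficient by one prime and divide it by another, at a controlled cost in gain. We arrange this exchange so that an entropy potential grows by at least twice that cost.

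Fix a finitely supported integer random variable $\zeta$. For any other such variable $\xi$, define
$$\mathsf I(\xi)=H(\xi+\zeta)-H(\xi)=I(\zeta;\xi+\zeta),\qquad\Psi(\xi)=H(\xi)-\mathsf I(\xi),$$
where $\zeta$ is taken independent of $\xi$. By data processing, adding an independent variable to $\xi$ cannot increase $\mathsf I(\xi)$.

An *exchange step* is defined as follows. Put $\chi=\xi+\zeta$. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\chi$, and let $\zeta''$ be a copy of $\zeta$ independent of everything else. Set
$$\eta=\xi-\zeta',\qquad\xi^+=\eta+\zeta'',\qquad c=I(\zeta';\eta),\qquad\delta=I(\zeta;\eta,\zeta').$$

**Lemma 10.** *We have $\delta\ge c$ and, for every integer $r\ge1$,*
$$\Psi(\xi^+)\ge\Psi(\xi)+c+\delta,\tag{19}$$
$$\mathsf I(\xi)\le r\delta+H(\chi)/r.\tag{20}$$

**Proof.** The variable $\eta=\chi-\zeta-\zeta'$ is symmetric in $\zeta$ and $\zeta'$, so $c=I(\zeta;\eta)\le\delta$. Computing one joint entropy in two ways gives
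$$H(\eta)+2H(\zeta)-c-\delta=H(\eta,\zeta,\zeta')=H(\chi,\zeta,\zeta')=H(\xi)+2H(\zeta)-\mathsf I(\xi).$$
Thus $H(\eta)=\Psi(\xi)+c+\delta$. Moreover,
$$\Psi(\xi^+)=H(\eta)+\mathsf I(\eta)-\mathsf I(\xi^+)\ge H(\eta),$$
which proves (19).

For (20), we adapt the chain-rule argument used for information-theoretic de Finetti theorems [15]. Since $\xi$ and $\zeta$ are independent,
$$\delta=I(\zeta;\xi,\zeta')=I(\zeta;\zeta'|\xi)=H(\zeta'|\xi)-H(\zeta'|\chi).$$
Let $\zeta_1,\dots,\zeta_r,\zeta$ be conditionally independent and identically distributed given $\chi$. Then
$$I(\zeta;\zeta_1^r)\le I(\zeta;\zeta_1^r|\xi)=H(\zeta_1^r|\xi)-rH(\zeta'|\chi)\le r\delta.$$
By exchangeability, the numbers
$$I(\zeta_j;\chi|\zeta_1^{j-1})=H(\zeta_j|\zeta_1^{j-1})-H(\zeta|\chi)$$
do not increase with $j$, where $\zeta_{r+1}=\zeta$. Their sum is at most $H(\chi)$, so $I(\zeta;\chi|\zeta_1^r)\le H(\chi)/r$. Adding the two bounds proves (20). ∎

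**Proof of Theorem 3.** Put
$$\tau=Q^{-7},\qquad\kappa=\lceil(\log Q)^{1/6}\rceil,\qquad M=\tfrac12(\kappa\tau)^{-1/\kappa}.$$
Then $\log M=O(\varepsilon)$, and $M_0\le M\le Q$ for large $P$. We work on a logarithmic grid, with
$$G(x)=g(e^{-\tau x}),\qquad z_p=\lfloor\tau^{-1}\log p\rfloor,\qquad\mathcal W=\{x\in\mathbb Z:|\tau x|\le\tfrac12\log Q\}.$$

*1) Transfer to the grid.* If $u$ is an integer with $y=e^{-\tau u}\le Q^2$, then (15) gives $G(u+z_p)=g(y/p)+O(1)$. Lemma 9 therefore yields, for some $\lambda=O(\log\log Q)$,
$$\log\mathbb E_{p\in\mathcal P_M}e^{G(u+z_p)}\le G(u+z_q)+\lambda\qquad(q\in\mathcal P_M,\ e^{-\tau u}\le Q^2),\tag{21}$$
$$\log\sum_{x\in\mathcal W}e^{G(x)}\le\log(1/\tau)+\lambda.\tag{22}$$
To obtain (22), sum (17) over the $O(\tau^{-1}\log Q)$ integers $u$ with $1\le e^{-\tau u}\le Q^2$. For each $p\in\mathcal P_Q$, the points $u+z_p$ cover $\mathcal W$.

*2) The step distribution.* Let $\zeta=z_p$ with $p$ uniform on $\mathcal P_M$. Two different multisets of $\kappa$ such primes have different products, both at most $(2M)^\kappa=1/(\kappa\tau)$. The logarithms of these products differ by at least $\kappa\tau$, while rounding lowers each by less than $\kappa\tau$.

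A sum of $\kappa$ values $z_p$ therefore determines the multiset of primes. In particular, the $z_p$ are distinct. For independent copies of $\zeta$ we obtain
$$H(\zeta^{(1)}+\dots+\zeta^{(\kappa)})\ge\kappa\log|\mathcal P_M|-\log\kappa!\ge\log(1/\tau)-O(\varepsilon).\tag{23}$$

*3) Repeated exchange.* Let $\mathcal W_0$ be the set of integers $x$ with $e^{-\tau x}\in[\gamma_-/2,2\gamma_+]$. Let $\xi_0$ have probabilities proportional to $e^{2G(x)}$ on $\mathcal W_0$, so that
$$\log\sum_{x\in\mathcal W_0}e^{2G(x)}=2\mathbb EG(\xi_0)+H(\xi_0).\tag{24}$$
Define $\xi_{s+1}=\xi_s^+$ for $0\le s<\kappa^4$, and let $\eta_s,c_s,\delta_s$ be the quantities of step $s$. Each step moves $\tau\xi_s$ by at most 1, and $\kappa^4=o(\log Q)$. Hence all the $\xi_s$ lie in $\mathcal W$, and (21) applies at every value of $\eta_s$. The entropies $H(\xi_s)$ and $H(\xi_s+\zeta)$ are $O(\log Q)$.

Gibbs' inequality states that $\mathbb E\varphi(W)+H(W)\le\log\sum_we^{\varphi(w)}$. Apply it to $\zeta'$ given $\eta_s=u$, and use (21) averaged over $q$. This gives
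$$\mathbb E[G(u+\zeta')\,|\,\eta_s=u]+H(\zeta'|\eta_s=u)\le H(\zeta)+\mathbb EG(u+\zeta'')+\lambda.$$
Averaging over $u$ yields $\mathbb EG(\xi_s)\le\mathbb EG(\xi_{s+1})+c_s+\lambda$. By Lemma 10, $\Psi$ grows by at least $2c_s$ in the same step. Therefore
$$2\mathbb EG(\xi_s)+\Psi(\xi_s)\le2\mathbb EG(\xi_{s+1})+\Psi(\xi_{s+1})+2\lambda.\tag{25}$$

*4) A step with nearly full entropy.* By (19), we have $\sum_s\delta_s=O(\log Q)$. Choose $s<\kappa^4$ with $\delta_s=O(\kappa^{-4}\log Q)$. Taking $r=\kappa^2$ in (20) gives $\mathsf I(\xi_s)=O(\kappa^{-2}\log Q)$.

Adding $\kappa$ independent copies of $\zeta$ to $\xi_s$ raises its entropy by at most $\kappa\,\mathsf I(\xi_s)=O(\varepsilon)$. The resulting entropy is at least the left side of (23). Hence
$$H(\xi_s)\ge\log(1/\tau)-O(\varepsilon).\tag{26}$$

*5) Collecting the bounds.* Iterate (25) up to this $s$. Since $\mathsf I(\xi_0)\le H(\zeta)=O(\varepsilon)$ and $\kappa^4\lambda=O(\varepsilon)$, we obtain
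$$\begin{aligned}2\mathbb EG(\xi_0)+H(\xi_0)&\le2\big[\mathbb EG(\xi_s)+H(\xi_s)\big]-H(\xi_s)+O(\varepsilon)\\&\le\log(1/\tau)+O(\varepsilon).\end{aligned}$$
The second line uses Gibbs' inequality with (22), and then (26).

By (24), we conclude that $\tau\sum_{x\in\mathcal W_0}e^{2G(x)}\le e^{O(\varepsilon)}$. The points $e^{-\tau x}$, $x\in\mathcal W_0$, cover $\Gamma$ with spacing $O(\tau)$, so (15) converts this sum into the integral (4). ∎
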